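# A Minimax Characterization of the Worst-Case Runtime of Parallel Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering runs Metropolis processes at several temperatures and lets them exchange states. We determine its expected optimization time from worst-case initial states on every function $f\colon\{0,1\}^n\to\{0,\dots,W\}$, for lazy single-bit flips and up to a factor $W\cdot\mathrm{poly}(n,\log W)$. Call a weighted set of non-optimal states a trap. The best fixed-temperature Metropolis algorithm is governed by the maximum over temperatures of the minimum over traps of the escape rate. We prove that parallel tempering is governed by the minimum over traps of the maximum over temperatures. A geometric ladder of $O(n\log(nW))$ temperatures, chosen from $n$ and $W$ alone, attains this rate. No fixed ladder with an exchange rule that preserves the joint Gibbs distribution improves on it by more than the stated factor. Up to a factor of the same form, the runtime also equals that of a single Metropolis process on the best concave rescaling of $f$.

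We give two applications with random initial states. On a quadratic function with polynomially bounded coefficients, the geometric ladder takes polynomial time, while every predetermined annealing schedule takes superpolynomial time. On a RuggedLandscape instance, symmetric exchanges take exponential time, while asymmetric migration takes polynomial time.

## 1 Introduction

Parallel tempering [Swendsen and Wang, 1986; Geyer, 1991] maintains one state, called a replica, at each temperature of a ladder. Every replica performs Metropolis updates, and neighboring replicas occasionally trade places. The method is a standard heuristic for spin glasses and quadratic unconstrained binary optimization (QUBO).

Paixão et al. [2026] began its runtime analysis and asked when and why it optimizes faster than the Metropolis algorithm. They proved a separation on a benchmark called RuggedLandscape, using two replicas that copy states instead of exchanging them. Their work leaves open the classical algorithm, larger numbers of replicas, and other landscapes.

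In this paper we answer their question for the classical algorithm with worst-case initial states. Let $f$ take values in $\{0,\dots,W\}$, and let $r_\beta(\varphi)$ be the rate at which the lazy single-flip Metropolis process at inverse temperature $\beta$ escapes from a trap $\varphi$ (Definition 1). Consider

$$\mu=\sup_{\beta}\,\inf_{\varphi}\,r_\beta(\varphi),\qquad \rho=\inf_{\varphi}\,\sup_{\beta}\,r_\beta(\varphi).$$

Thus $\mu$ is large when one temperature escapes from all traps, and $\rho$ is large when each trap has some temperature that escapes from it. We prove the following bounds on the worst-case expected number of Metropolis updates. Here $\kappa=O(n\log(nW))$ is the size of the geometric ladder.

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| Metropolis, best fixed temperature | $1/\mu$ | $O(nW/\mu)$ |
| Metropolis, best concave rescaling of $f$ | $\Omega(1/(\kappa\rho))$ | $O(nW/\rho)$ |
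| Parallel tempering | $1/(16\rho)$ for every ladder | $O(\kappa^5n^2(W+\log n)/\rho)$ for the geometric ladder |

The first row is essentially standard, and the last row is our main result. Suppose that $W$ is polynomial in $n$, as it is for MaxSAT with polynomially many clauses, Max-Cut and $\pm1$ spin glasses. From worst-case initial states, parallel tempering then has a superpolynomial advantage over every fixed temperature exactly when $\rho/\mu$ is superpolynomial. Tuning the ladder can gain only a polynomial factor.

The second row explains the advantage. A concave rescaling amounts to a temperature that falls with the energy, and parallel tempering matches the best such rule without knowing it. Our proof shows that, unless two neighboring replicas are badly out of order, the other replicas always provide some replica with an environment nearly as good as this rule.

We then apply these results to rugged landscapes with random initial states. A layered version of RuggedLandscape separates the geometric ladder from all predetermined annealing schedules. The original benchmark, with nearly equal barriers, is hard for every ladder with symmetric exchanges. The copying step of Paixão et al. can therefore give an exponential speedup.

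### 1.1 Related Work

Runtime analyses of the Metropolis algorithm usually treat particular problems [Jansen and Wegener, 2007; Lissovoi et al., 2023]. Wegener [2005] separated simulated annealing from every fixed temperature by combining gadgets of different weights, and our layered function borrows this idea. Chen et al. [2023] proved lower bounds for independent sets that allow adaptive temperatures.

Most rigorous work on parallel tempering concerns mixing. Madras and Zheng [2003] and Bhatnagar and Randall [2016] analyzed mean-field models. Woodard et al. [2009a; 2009b] gave sufficient conditions for rapid and for slow mixing in terms of a partition into modes. Lee and Shen [2023] improved the rapid mixing bound, with a loss that is quasi-polynomial in general. Son [2026] and Rudzis [2026] obtained further spectral gap bounds. These results do not determine optimization times, since a process can reach an optimum long before it mixes.

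For optimization, Machta [2009] examined double-well and golf-course landscapes, and Cain et al. [2023] proved lower bounds on flat landscapes. Dong and Tong [2021] analyzed swapping and copying between gradient descent and a Langevin process in fixed dimension. We know of no earlier matching upper and lower bounds for arbitrary landscapes.

Concave transformations of the energy have been studied as algorithms in their own right [Catoni, 1998; Wenzel and Hamacher, 1999; Choi, 2024]. Our proof views one replica as a simulated tempering process [Marinari and Parisi, 1992] whose weights are set by the others. Related viewpoints appear in the comparison of Zheng [2003] and in infinite swapping [Dupuis et al., 2012].

## 2 Preliminaries

Let $\mathcal X=\{0,1\}^n$ and let $f\colon\mathcal X\to\{0,\dots,W\}$ be non-constant. Every non-constant QUBO objective with integer coefficients has this form after a shift. Let $A$ be the set of global minima and $S=\mathcal X\setminus A$. We assume that $n$ exceeds a sufficiently large absolute constant. All constants hidden by asymptotic notation are absolute.

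A *rescaling* is a nondecreasing function $\psi\colon\{0,\dots,W\}\to\mathbb R$. It is *concave* if its increments are nonincreasing. Put $w_\psi(x)=e^{-\psi(f(x))}$, and for $\varphi\colon\mathcal X\to\mathbb R$ define

$$\mathcal N_\psi(\varphi)=\sum_x w_\psi(x)\varphi(x)^2,\qquad 
\mathcal E_\psi(\varphi)=\frac1{2n}\sum_{\{x,x'\}}\min\{w_\psi(x),w_\psi(x')\}\,(\varphi(x)-\varphi(x'))^2 .$$

The second sum runs over the edges of the hypercube. For every rescaling, the minimum on an edge is attained at the endpoint of higher energy. For $\psi(E)=\beta E$ we write $\mathcal N_\beta$ and $\mathcal E_\beta$.

**Definition 1.** *A* trap *is a nonzero function $\varphi\colon\mathcal X\to[0,\infty)$ that vanishes on $A$. Its* escape rate *at inverse temperature $\beta\ge0$ is $r_\beta(\varphi)=\mathcal E_\beta(\varphi)/\mathcal N_\beta(\varphi)$. With $\varphi$ ranging over traps, let*

$$\mu=\sup_{\beta\ge0}\inf_\varphi r_\beta(\varphi),\qquad \rho=\inf_\varphi\sup_{\beta\ge0}r_\beta(\varphi),$$

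$$\lambda(\psi)=\min_\varphi\frac{\mathcal E_\psi(\varphi)}{\mathcal N_\psi(\varphi)},\qquad \Lambda=\sup_{\psi\text{ concave}}\lambda(\psi).$$

If $\varphi$ is the indicator of a set, then $r_\beta(\varphi)$ is the probability that one update leaves the set, starting from the Gibbs distribution conditioned on it.

Replacing $\varphi$ by $|\varphi|$ does not increase $\mathcal E_\psi$. Hence $\lambda(\psi)\mathcal N_\psi(\varphi)\le\mathcal E_\psi(\varphi)$ for all real functions vanishing on $A$. The indicator of a single state shows that $\rho,\Lambda\le1/2$.

The Poincaré inequality on the hypercube states that $\mathcal E_0(\varphi)\ge\frac1n\sum_x(\varphi(x)-\bar\varphi)^2$, where $\bar\varphi$ is the mean of $\varphi$. If $\varphi$ vanishes somewhere, Cauchy–Schwarz bounds the last sum from below by $2^{-n}\mathcal N_0(\varphi)$. Therefore

$$\min\{\mu,\rho,\Lambda\}\ge 2^{-n}/n. \tag{1}$$

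We use the following form of the minimax theorem.

**Theorem 1** (Sion, 1958). *Let $C$ and $C'$ be nonempty compact convex subsets of Euclidean spaces. Let $H\colon C\times C'\to\mathbb R$ be continuous, convex in its first argument and concave in its second. Then $\min_g\max_a H(g,a)=\max_a\min_g H(g,a)$.*

## 3 MCMC Algorithms for Optimization

All algorithms in this paper use the update in Algorithm 1. The choice $\psi(E)=\beta E$ gives the ordinary Metropolis update at inverse temperature $\beta$. The update is lazy, which is the usual way to exclude periodicity.

> **Algorithm 1: Metropolis Update**
> **Input:** state $x$, rescaling $\psi$
> 1. With probability $1/2$, return $x$.
> 2. Obtain $x'$ by flipping a uniformly random bit of $x$.
> 3. Return $x'$ with probability $\min\{1,w_\psi(x')/w_\psi(x)\}$, and otherwise return $x$.

We order a ladder from hot to cold, $0\le\beta_1<\dots<\beta_\kappa$. An *ensemble* $z\in\mathcal X^\kappa$ has weight $\Pi(z)=\exp(-\sum_k\beta_kf(z_k))$. Let $\sigma_kz$ denote $z$ with entries $k$ and $k+1$ exchanged.

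> **Algorithm 2: Parallel Tempering**
> **Input:** ladder $\beta_1<\dots<\beta_\kappa$, ensemble $z$
> **repeat**
> 1. Independently update each $z_k$ at inverse temperature $\beta_k$.
> 2. With probability $1/2$, choose $k\in\{1,\dots,\kappa-1\}$ uniformly and replace $z$ by $\sigma_kz$ with probability $\min\{1,\Pi(\sigma_kz)/\Pi(z)\}$.

Our upper bound uses one specific ladder, while our lower bounds allow more general algorithms.

**Definition 2.** *Let $\theta=1+1/n$. The* geometric ladder *is $\beta_k=\theta^{k-1}/W$ for $1\le k\le\kappa$, where $\kappa$ is the first index with $\beta_\kappa\ge2n$. Thus $\kappa=O(n\log(nW))$.*

*An* exchange scheme *is Algorithm 2 with any fixed ladder, where step 2 may be replaced by any Markov kernel that only permutes the replicas and leaves $\Pi$ invariant. The kernel may depend on the iteration number.*

Exchange schemes include arbitrary exchange frequencies, even–odd sweeps, and Gibbs sampling over all permutations. They exclude the *migration* of Paixão et al. [2026]. There, each of two replicas decides independently, by the Metropolis criterion at its own temperature, whether to adopt a copy of the other's state.

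Let $\tau$ be the number of iterations until some replica is in $A$. The *worst-case runtime* is the maximum of $\kappa\,\mathrm E[\tau]$ over all initial ensembles, with $\kappa=1$ for a single process. The following estimate is standard.

**Lemma 1.** *The worst-case runtime of the Metropolis algorithm with rescaling $\psi$ is at least $1/\lambda(\psi)$ and at most $O\big((n+\psi(W)-\psi(0))/\lambda(\psi)\big)$.*

*Proof.* Let $P$ be the transition matrix restricted to $S$, so that $\Pr_x(\tau>t)=(P^t\mathbf 1)(x)$. It is self-adjoint on $\ell^2(S,w_\psi)$, and $\langle\varphi,(I-P)\varphi\rangle=\mathcal E_\psi(\varphi)$. By laziness its spectrum lies in $[0,1-\lambda]$, where $\lambda=\lambda(\psi)$.

A minimizing trap is an eigenfunction for $1-\lambda$. At a state $x$ where this trap is largest, $(P^t\mathbf 1)(x)\ge(1-\lambda)^t$. At every state, $(P^t\mathbf 1)(x)\le(1-\lambda)^t\big(\sum_{x'}w_\psi(x')/w_\psi(x)\big)^{1/2}$. Summing the tail probabilities, each of which is at most one, gives both bounds. □

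## 4 Runtime Analysis

### 4.1 Metropolis Algorithm

We first show that $\lambda(\psi)$ is insensitive to rounding the slopes of $\psi$, even though rounding may change the weights by enormous factors. Call two rescalings $\psi,\tilde\psi$ *close* if, for all $E\le E'$,

$$\Big|\min\{2n,\psi(E')-\psi(E)\}-\min\{2n,\tilde\psi(E')-\tilde\psi(E)\}\Big|\le8 .$$

The proof uses the dyadic truncation method for Sobolev inequalities, see Bakry et al. [1995].

**Lemma 2.** *If $\psi$ and $\tilde\psi$ are close and $\lambda(\psi)\ge2^{-n}/(2n)$, then $\lambda(\tilde\psi)=\Omega(\lambda(\psi))$.*

*Proof.* Write $w=w_\psi$ and $\tilde w=w_{\tilde\psi}$, and let the trap $\varphi$ attain $\lambda(\tilde\psi)$. For $k\in\mathbb Z$ put

$$\chi_k=\min\{1,\max\{0,2^{-k}\varphi-1\}\},\qquad M_k=\sum_{x\colon\varphi(x)\ge2^k}\tilde w(x).$$

Since $\sum_k2^k|\chi_k(x)-\chi_k(x')|=|\varphi(x)-\varphi(x')|$, we have $\sum_k4^k\mathcal E_{\tilde\psi}(\chi_k)\le\mathcal E_{\tilde\psi}(\varphi)$. Also, $\sum_k4^kM_k$ is finite and at least $\mathcal N_{\tilde\psi}(\varphi)/4$.

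Call $k$ good if $0<M_k\le8M_{k+1}$. Every other $k$ satisfies $4^{k+1}M_{k+1}\le\frac12 4^kM_k$, and so $\sum_{k\text{ good}}4^kM_{k+1}\ge\mathcal N_{\tilde\psi}(\varphi)/32$. Hence there is a good $k$ for which $\chi=\chi_k$ and $M=M_{k+1}$ satisfy

$$\mathcal E_{\tilde\psi}(\chi)\le32\,\lambda(\tilde\psi)\,M .$$

The trap $\chi$ equals one on $Y=\{\varphi\ge2^{k+1}\}$. Let $x_0$ have minimum energy in $Y$. Add constants to $\psi$ and $\tilde\psi$ so that $w(x_0)=\tilde w(x_0)=1$, which preserves the inequalities above. Then $1\le M\le2^n$, and $\tilde w\le 8M\le2^{n+3}$ on the support of $\chi$.

If $f(x)\ge f(x_0)$, closeness says that $\max\{w(x),e^{-2n}\}$ and $\max\{\tilde w(x),e^{-2n}\}$ differ by a factor of at most $e^8$. If $f(x)<f(x_0)$ and $\tilde w(x)\le2^{n+3}$, then $\ln\tilde w(x)+8<2n$, and closeness gives $w(x)\le e^8\tilde w(x)$.

On every edge where $\chi$ changes, the endpoint of higher energy has $\tilde w\le2^{n+3}$. All states of $Y$ have energy at least $f(x_0)$. Consequently

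$$\mathcal E_\psi(\chi)\le e^8\big(32\lambda(\tilde\psi)M+2^ne^{-2n}\big),\qquad \mathcal N_\psi(\chi)\ge e^{-8}M-2^ne^{-2n}\ge e^{-8}M/2 .$$

Thus $\lambda(\psi)=O(\lambda(\tilde\psi)+2^ne^{-2n})$. The claim follows because $2^ne^{-2n}=o(2^{-n}/n)$. □

**Theorem 2.** *The worst-case runtime of the Metropolis algorithm is at least $1/\mu$ at every fixed temperature, and it is $O(nW/\mu)$ at some fixed temperature.*

*Proof.* The lower bound follows from Lemma 1. For the upper bound, choose $\beta$ with $\inf_\varphi r_\beta(\varphi)\ge\mu/2$. The linear rescalings with slopes $\beta$ and $\min\{\beta,2n\}$ are close. Now apply (1), Lemma 2 and Lemma 1. □

Next we show that mixing temperatures reverses the order of the two optimizations in $\mu$. The convexity used here is familiar from the rate function of Donsker and Varadhan [1975].

**Lemma 3.** *We have $\rho\le\Lambda$.*

*Proof.* Fix finitely many inverse temperatures $\beta_1,\dots,\beta_m$. For probability vectors $g$ on $S$ and $a$ on $\{1,\dots,m\}$, let

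$$H(g,a)=\sum_ia_i\big(\mathcal E_{\beta_i}(\sqrt g)-\Lambda\,\mathcal N_{\beta_i}(\sqrt g)\big).$$

This function is linear in $a$. It is convex in $g$, because $(\sqrt s-\sqrt{s'})^2=s+s'-2\sqrt{ss'}$ is convex.

The function $\psi_a(E)=-\ln\sum_ia_ie^{-\beta_iE}$ is a concave rescaling. All temperatures attain the minimum on an edge at the same endpoint, so $H(g,a)=\mathcal E_{\psi_a}(\sqrt g)-\Lambda\mathcal N_{\psi_a}(\sqrt g)$. Since $\lambda(\psi_a)\le\Lambda$, we get $\min_gH(g,a)\le0$ for every $a$. By Theorem 1, a single $g$ satisfies $r_{\beta_i}(\sqrt g)\le\Lambda$ for all $i$.

The compact sets $\{g: r_\beta(\sqrt g)\le\Lambda\}$, for $\beta\ge0$, therefore have the finite intersection property. A common point gives the required trap. □

We now build nearly optimal rescalings from the geometric ladder. Put $\Delta_k=\beta_k/n$, which equals $\beta_{k+1}-\beta_k$ for $k<\kappa$. For integer *thresholds* $h=(h_1\ge\dots\ge h_{\kappa-1})$ define

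$$a_j(h)=\exp\Big(\sum_{k<j}\Delta_kh_k\Big),\qquad v_j(E)=a_j(h)e^{-\beta_jE},\qquad \psi_h(E)=-\ln\max_{1\le j\le\kappa}v_j(E).$$

We have $v_{j+1}(E)/v_j(E)=e^{\Delta_j(h_j-E)}$, so $v_j(E)$ is unimodal in $j$. Moreover, $\psi_h$ is a concave rescaling whose increment from $E$ to $E+1$ is $\beta_J$, where

$$J=1+|\{k:h_k>E\}| . \tag{2}$$

**Lemma 4.** *There are integers $W=u_0\ge u_1\ge\dots\ge u_\kappa=0$ with the following property. Choose an integer from each interval $I_k=[u_k,u_{k-1}]$, $1\le k\le\kappa$, and delete any one of them. The resulting thresholds $h$ satisfy $\lambda(\psi_h)\ge\lambda_0$, where $\lambda_0=\Omega(\Lambda)$ does not depend on these choices.*

*Proof.* Take a concave $\psi$ with $\lambda(\psi)\ge\Lambda/2$ and increments $s_E=\psi(E+1)-\psi(E)$. Let $j(E)$ be the least $j$ with $\beta_j\ge s_E$, or $\kappa$ if there is none. This index is nonincreasing in $E$. Set $u_k=|\{0\le E<W:j(E)>k\}|$, so that $j(E)=j$ exactly when $u_j\le E<u_{j-1}$.

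The integer chosen from $I_k$ exceeds $E$ if $k<j(E)$, and it does not exceed $E$ if $k>j(E)$. After one deletion, the index in (2) therefore satisfies $|J-j(E)|\le1$. For $s'_E=\min\{s_E,2n\}$ we have $s'_E\le\beta_{j(E)}\le\theta s'_E+1/W$. Hence

$$s'_E/\theta\le\psi_h(E+1)-\psi_h(E)\le\theta^2s'_E+\theta/W .$$

Consider an interval of energies, and let $d$, $d'$ and $\tilde d$ be the sums over it of $s_E$, $s'_E$ and the increments of $\psi_h$. Then $\min\{2n,d\}=\min\{2n,d'\}$ and $d'/\theta\le\tilde d\le\theta^2d'+\theta$. Since $2n(1-1/\theta)\le2$ and $2n(\theta^2-1)+\theta\le8$, the rescalings $\psi$ and $\psi_h$ are close. Apply (1) and Lemma 2. □

**Theorem 3.** *Let $\kappa$ be the size of the geometric ladder. The worst-case runtime of the Metropolis algorithm is $\Omega(1/(\kappa\rho))$ for every concave rescaling, and it is $O(nW/\rho)$ for some concave rescaling.*

*Proof.* Take any $h$ as in Lemma 4. The slopes of $\psi_h$ are $O(n)$, so Lemmas 1 and 3 give the upper bound.

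Since $\max_jv_j\le\sum_jv_j\le\kappa\max_jv_j$, every trap satisfies

$$\mathcal E_{\psi_h}(\varphi)\le\sum_ja_j(h)\,\mathcal E_{\beta_j}(\varphi)\le\kappa\,\mathcal N_{\psi_h}(\varphi)\sup_\beta r_\beta(\varphi).$$

Thus $\lambda(\psi_h)\le\kappa\rho$ and $\Lambda=O(\kappa\rho)$. Lemma 1 gives the lower bound. □

### 4.2 Parallel Tempering

We work in $\ell^2(S^\kappa,\Pi)$ and extend functions by zero outside $S^\kappa$. Let $U_k$ be the update of replica $k$ restricted to $S^\kappa$, and let $U=U_1\cdots U_\kappa$. The $U_k$ commute, are self-adjoint, and have spectra in $[0,1]$. An exchange step keeps $S^\kappa$ invariant and acts as a contraction.

The lower bound rests on the fact that exchanges cannot help when all replicas are in the same trap.

**Theorem 4.** *Every exchange scheme, with any number of replicas and any ladder, has worst-case runtime at least $1/(16\rho)$.*

*Proof.* Let $\varphi$ be a trap and $r=\sup_\beta r_\beta(\varphi)$. Let $F(z)$ be proportional to $\prod_k\varphi(z_k)$, with $\|F\|=1$. Every exchange kernel $Q$ fixes $F$, and

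$$\langle F,UF\rangle=\prod_k\big(1-r_{\beta_k}(\varphi)\big)\ge(1-r)^\kappa\ge1-\kappa r. \tag{3}$$

For any function $H$ we have $F-UQH=(I-U)F+UQ(F-H)$. Diagonalizing $U$ and using convexity of the square gives

$$\|F-UQH\|^2\le\langle F,(I-U)F\rangle+\|Q(F-H)\|^2\le\kappa r+\|F-H\|^2 .$$

Let $G$ be the product of the restricted transition matrices of the first $t=\lfloor1/(4\kappa r)\rfloor$ iterations. Applying the last inequality $t$ times yields $\|F-GF\|^2\le1/4$, so $\|GF\|^2\ge1/4$.

By Cauchy–Schwarz, $(GF)^2\le(G\mathbf 1)\cdot G(F^2)$ pointwise. Invariance of $\Pi$ under the unrestricted process gives $\sum_z\Pi(z)G(F^2)(z)\le1$. Hence some $z$ has $\Pr_z(\tau>t)=(G\mathbf 1)(z)\ge1/4$. For this ensemble, $\kappa\,\mathrm E[\tau]\ge\kappa(t+1)/4\ge1/(16r)$. Finally, choose traps for which $r$ tends to $\rho$. □

The next theorem is the matching upper bound.

**Theorem 5.** *Run Algorithm 2 with the geometric ladder. For every initial ensemble and all $t\ge0$,*

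$$\Pr(\tau>t)\le\exp\Big(O\big(n^2(W+\log n)\big)-\Omega\big(t\Lambda/\kappa^4\big)\Big).$$

*The worst-case runtime is therefore $O(\kappa^5n^2(W+\log n)/\Lambda)$, and hence $O(\kappa^5n^2(W+\log n)/\rho)$.*

The proof takes three lemmas. The first concerns a single state that moves along the ladder.

**Lemma 5.** *Fix thresholds $h$, and write $a_j=a_j(h)$ and $v_j(x)=v_j(f(x))$. Let $\varphi_1,\dots,\varphi_\kappa$ be real functions vanishing on $A$, and put*

$$V(x)=\sum_{i<\kappa}\min\{v_i(x),v_{i+1}(x)\}\,(\varphi_i(x)-\varphi_{i+1}(x))^2 .$$

*Then, for every $j$,*

$$\lambda(\psi_h)\,a_j\,\mathcal N_{\beta_j}(\varphi_j)\le4\sum_ia_i\,\mathcal E_{\beta_i}(\varphi_i)+4\kappa\sum_xV(x).$$

*Proof.* Let $i(x)$ maximize $v_i(x)$ and set $\varphi(x)=\varphi_{i(x)}(x)$. By unimodality, $v_k(x)\ge v_i(x)$ whenever $k$ lies between $i$ and $i(x)$. Telescoping and Cauchy–Schwarz therefore give

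$$v_i(x)(\varphi_i(x)-\varphi(x))^2\le\kappa V(x)\qquad\text{for all }i\text{ and }x. \tag{4}$$

Take an edge $\{x,x'\}$ with $f(x)\ge f(x')$, and let $i=i(x)$. Its weight in $\mathcal E_{\psi_h}$ is $v_i(x)$, and $v_i(x)\le v_i(x')$. By (4),

$$v_i(x)(\varphi(x)-\varphi(x'))^2\le2v_i(x)(\varphi_i(x)-\varphi_i(x'))^2+2\kappa V(x').$$

Every state lies on $n$ edges, so summation yields

$$\mathcal E_{\psi_h}(\varphi)\le2\sum_ia_i\mathcal E_{\beta_i}(\varphi_i)+\kappa\sum_xV(x).$$

Again by (4), $a_j\mathcal N_{\beta_j}(\varphi_j)\le2\mathcal N_{\psi_h}(\varphi)+2\kappa\sum_xV(x)$. Combine these bounds using $\lambda(\psi_h)\mathcal N_{\psi_h}(\varphi)\le\mathcal E_{\psi_h}(\varphi)$ and $\lambda(\psi_h)\le1$. □

We now single out one replica and regard the others as its environment. For $y\in S^{\kappa-1}$, let $y[i,x]$ be the ensemble obtained by inserting $x$ at position $i$. Then $\sigma_i\,y[i,x]=y[i+1,x]$, and we can write

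$$\Pi(y[i,x])=b_i(y)e^{-\beta_if(x)},\qquad\text{where}\quad b_{i+1}(y)/b_i(y)=e^{\Delta_if(y_i)} .$$

The energies in the environment thus play the role of thresholds.

Let $c_k(x)$ be the point of the interval $I_k$ from Lemma 4 that is nearest to $f(x)$. For an environment $y$ and a position $j$, define $h=h(y,j)$ by

$$h_k=c_k(y_k)\quad(k<j),\qquad h_k=c_{k+1}(y_k)\quad(k\ge j).$$

By Lemma 4, $\lambda(\psi_h)\ge\lambda_0$. Call $(y,j)$ *favorable* if

$$\frac{b_i(y)}{a_i(h)}\ge\frac1{4\kappa}\cdot\frac{b_j(y)}{a_j(h)}\qquad\text{for all }i. \tag{5}$$

Seen from position $j$, a favorable environment makes every temperature nearly as accessible as the thresholds $h$ do. Call an ensemble $z$ *inverted* if $\Pi(\sigma_kz)\ge4\kappa\,\Pi(z)$ for some $k$. Write $z_{-j}$ for $z$ with entry $j$ deleted.

**Lemma 6.** *If $z\in S^\kappa$ is not inverted, then $(z_{-j},j)$ is favorable for some $j$.*

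*Proof.* Put $g_k=\Delta_k(f(z_k)-c_k(z_k))$ and $G_i=g_1+\dots+g_i$, with $G_0=0$. Since $u_0=W$ and $u_\kappa=0$, we have $g_1\le0\le g_\kappa$. Let $j$ be the largest index in $\{0,\dots,\kappa\}$ that minimizes $G_j$. Then $j\ge1$.

Let $y=z_{-j}$, $h=h(y,j)$ and $\ell_i=\ln(b_i(y)/a_i(h))$. The difference $\ell_{k+1}-\ell_k=\Delta_k(f(y_k)-h_k)$ equals $g_k$ for $k<j$, and it equals $g_{k+1}/\theta$ for $k\ge j$. Therefore

$$\ell_i-\ell_j=(G_i-G_j)/\theta\ge0\quad(i\ge j),\qquad \ell_i-\ell_j=G_{i-1}-G_j+g_j\ge g_j\quad(i<j).$$

It remains to show that $g_j\ge-\ln(4\kappa)$. Suppose that $g_j<0$. Then $j<\kappa$ and $c_j(z_j)=u_j$. Since $j$ is the largest minimizer, $g_{j+1}>0$, which means $f(z_{j+1})>u_j$. Hence

$$e^{-g_j}=e^{\Delta_j(u_j-f(z_j))}<e^{\Delta_j(f(z_{j+1})-f(z_j))}=\frac{\Pi(\sigma_jz)}{\Pi(z)}<4\kappa. \qquad\square$$

Let $Q_k$ be the Metropolis exchange of positions $k$ and $k+1$. Define

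$$\mathcal D(F)=\sum_{k\le\kappa}\langle F,(I-U_k)F\rangle,$$

$$\mathcal S(F)=\sum_{k<\kappa}\langle F,(I-Q_k)F\rangle=\frac12\sum_{k<\kappa}\sum_z\min\{\Pi(z),\Pi(\sigma_kz)\}\,(F(z)-F(\sigma_kz))^2 .$$

**Lemma 7.** *Every $F$ on $S^\kappa$ satisfies $\|F\|^2\le O(\kappa^3/\Lambda)\,(\mathcal D(F)+\mathcal S(F))$.*

*Proof.* If $z$ is inverted at position $k$, then

$$\Pi(z)F(z)^2\le2\Pi(z)(F(z)-F(\sigma_kz))^2+\frac1{2\kappa}\Pi(\sigma_kz)F(\sigma_kz)^2 .$$

Summing over such $z$ and $k$ shows that inverted ensembles contribute at most $2\mathcal S(F)+\|F\|^2/2$ to $\|F\|^2$. Put $\varphi_{y,i}(x)=F(y[i,x])$. Lemma 6 covers all other ensembles, so

$$\|F\|^2\le4\mathcal S(F)+2\sum_{(y,j)\text{ favorable}}b_j(y)\,\mathcal N_{\beta_j}(\varphi_{y,j}). \tag{6}$$

Fix a favorable pair $(y,j)$. Apply Lemma 5 with $h=h(y,j)$ to the functions $\varphi_{y,i}$, and multiply by $C=b_j(y)/(4\kappa a_j(h))$. By (5), $Ca_i(h)\le b_i(y)$ for all $i$, and hence $Cv_i(x)\le\Pi(y[i,x])$. We obtain

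$$\frac{\lambda_0}{4\kappa}\,b_j(y)\,\mathcal N_{\beta_j}(\varphi_{y,j})\le4\sum_ib_i(y)\,\mathcal E_{\beta_i}(\varphi_{y,i})+4\kappa V_y,$$

where

$$V_y=\sum_x\sum_{i<\kappa}\min\{\Pi(y[i,x]),\Pi(y[i+1,x])\}\,\big(F(y[i,x])-F(y[i+1,x])\big)^2 .$$

For each $i$, the map $(y,x)\mapsto y[i,x]$ is a bijection from $S^{\kappa-1}\times S$ to $S^\kappa$. It follows that $\sum_y\sum_ib_i(y)\mathcal E_{\beta_i}(\varphi_{y,i})=\mathcal D(F)$ and $\sum_yV_y=2\mathcal S(F)$.

There are $\kappa$ choices of $j$, so the sum in (6) is at most $(4\kappa^2/\lambda_0)(4\mathcal D(F)+8\kappa\,\mathcal S(F))$. Since $\lambda_0=\Omega(\Lambda)$ and $\Lambda\le1$, the claim follows. □

*Proof of Theorem 5.* One iteration, restricted to $S^\kappa$, has the matrix $UQ$, where

$$Q=\frac12I+\frac1{2(\kappa-1)}\sum_{k<\kappa}Q_k .$$

The operator $Q$ is self-adjoint with spectrum in $[0,1]$. Given $F$, put $H=QF$. Since $1-s^2\ge s^2(1-s)$ on $[0,1]$,

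$$\|F\|^2-\|H\|^2\ge\langle H,(I-Q)H\rangle\ge\mathcal S(H)/(2\kappa).$$

Since $U^2\preceq U_k$ for every $k$, we also have $\|H\|^2-\|UH\|^2\ge\mathcal D(H)/\kappa$. Adding these inequalities and applying Lemma 7 to $H$ gives

$$\|F\|^2-\|UQF\|^2\ge\gamma\|H\|^2\ge\gamma\|UQF\|^2$$

for some $\gamma=\Omega(\Lambda/\kappa^4)$ with $\gamma\le1$. Thus $\|UQ\|\le(1+\gamma)^{-1/2}$, and

$$\Pr\nolimits_z(\tau>t)=((UQ)^t\mathbf 1)(z)\le(1+\gamma)^{-t/2}\big(2^{n\kappa}/\Pi(z)\big)^{1/2}.$$

Finally, $\ln(1/\Pi(z))\le W\sum_k\beta_k=O(n^2W)$ and $n\kappa=O(n^2(W+\log n))$. This proves the tail bound. Summing it over $t$ and using Lemma 3 gives the runtime bounds. □

Theorems 2–5 together give the characterization.

**Corollary 1.** *The following worst-case runtimes all equal $1/\rho$ up to a factor $W\cdot\mathrm{poly}(n,\log W)$:*

1. *that of Algorithm 2 with the geometric ladder;*
2. *the infimum over all exchange schemes;*
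3. *the infimum over all concave rescalings for the Metropolis algorithm.*

*For $W=n^{O(1)}$, they are superpolynomially smaller than the worst-case runtime at the best fixed temperature if and only if $\rho/\mu=n^{\omega(1)}$.*

The factor $W$ in Theorem 5 cannot be replaced by a polynomial in $n$ and $\log W$. If every non-optimal state has a strictly better neighbor, then $\rho\ge1/(2n)$: as $\beta\to\infty$, a trap concentrates on the lowest states of its support, and each of these has a better neighbor outside the support. Yet such functions with $W\le2^n$ require $2^{\Omega(n)}$ evaluations for every black-box algorithm [Aldous, 1983; Aaronson, 2006].

The factor $W$ does disappear from the long-run decay of the failure probability, which we can also describe for random initial states.

**Corollary 2.** *For Algorithm 2 with the geometric ladder and a uniformly random initial ensemble,*

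$$\Omega(\rho/\kappa^4)\le\lim_{t\to\infty}-\tfrac1t\ln\Pr(\tau>t)\le2\kappa\rho .$$

*Proof.* The probability $\Pr(\tau>t)$ is a fixed multiple of the sum of the entries of $(UQ)^t$. Its $t$-th root therefore tends to the spectral radius of $UQ$, which is at most $(1+\gamma)^{-1/2}$.

The matrix $UQ$ has the same nonzero eigenvalues as the self-adjoint operator $Q^{1/2}UQ^{1/2}$. The function $F$ in (3) is fixed by $Q^{1/2}$, so the spectral radius is at least $(1-\rho)^\kappa\ge e^{-2\kappa\rho}$. □

## 5 Rugged Landscapes

The quadratic function $\mathrm{RuggedLandscape}_{n,\delta_L,\delta_G}$ of Paixão et al. [2026] splits the bits into $n/2$ pairs. A *stable* pair $(1,1)$ contributes $0$, a *metastable* pair $(0,0)$ contributes $\delta_G-\delta_L>0$, and an *unstable* pair, $(0,1)$ or $(1,0)$, contributes $\delta_G$. We allow $\delta_L$ to grow with $n$, since scaling the function only scales the temperatures.

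Put $B=\delta_L/(\delta_G-\delta_L)$. A flip in an unstable pair is always accepted and leads to each of the other two types with probability $1/2$. Flips in metastable and stable pairs are accepted with probabilities

$$p_L=e^{-\beta\delta_L}\qquad\text{and}\qquad p_G=e^{-\beta\delta_G}=p_L^{1+1/B}. \tag{7}$$

We first combine small copies of this function at different scales.

**Definition 3.** *Let $m=\lceil\log n\rceil$, $K=\lceil\log n/\log\log n\rceil$, $B=mK$ and $R=2m(B+1)$. Split the first $2mK$ bits of $x$ into layers $x^{(1)},\dots,x^{(K)}$ of $2m$ bits each. The remaining bits are free. Define*

$$\mathrm{Layered}_n(x)=\sum_{k=1}^KR^k\cdot\mathrm{RuggedLandscape}_{2m,B,B+1}(x^{(k)}).$$

This is a quadratic function with integer coefficients, and we may take $W=R^{K+1}=n^{O(1)}$.

**Theorem 6.** *Algorithm 2 with the geometric ladder optimizes $\mathrm{Layered}_n$ in expected polynomial time from every initial ensemble. Simulated annealing from a uniformly random state needs $n^{\Omega(\log n/\log\log n)}$ steps with probability $1-o(1)$. This holds for every schedule fixed in advance, monotone or not.*

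*Proof.* For the upper bound, take $\psi(E)=\alpha\ln(1+E)$ with $R^\alpha=4^m$. If $k$ is the highest non-optimal layer of $x$, then $R^k\le1+f(x)\le R^{k+1}$. Hence $4^{-m(k+1)}\le w_\psi(x)\le4^{-mk}$.

We use canonical paths [Diaconis and Stroock, 1991]. Connect each state to $A$ by turning the zeros in its layers into ones in a fixed order, from the highest layer down. Consider an edge on these paths that flips a bit of layer $k$. Both endpoints have weight at least $4^{-m(k+1)}$.

A state whose path uses this edge agrees with it on the lower layers and on the free bits. At most $4^{m(k'-k+1)}$ such states have highest non-optimal layer $k'$. The total weight of all these states is thus at most $K4^{-m(k-1)}$.

Each path has at most $n$ edges, so Cauchy–Schwarz gives $\mathcal N_\psi(\varphi)\le2n^2K16^m\,\mathcal E_\psi(\varphi)$ for every trap. Therefore $\Lambda\ge n^{-O(1)}$, and Theorem 5 applies.

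For the lower bound, condition on which pair, if any, is selected in each step. The pairs then evolve independently. For one pair let $d=\Pr(\text{stable})-\Pr(\text{metastable})$, which is initially zero. A step that selects this pair changes $d$ to

$$d'=(1-p_G)d+(p_L-p_G)\Pr(\text{metastable}).$$

If $p_G\ge\frac23p_L$, then $d'\le\max\{d,1/2\}$. Otherwise (7) gives $p_L<(2/3)^B$, and $d'\le\max\{d,0\}+(2/3)^B$.

During the first $1.1^B$ steps we therefore have $d\le3/5$, so the pair is stable with probability at most $4/5$. There are $B$ pairs, and a union bound limits the success probability to $(1.1^B+1)(4/5)^B=o(1)$. Finally, $1.1^B=n^{\Omega(\log n/\log\log n)}$. □

When many pairs share one scale, exchanges no longer suffice.

**Theorem 7.** *Run any exchange scheme with $\kappa$ uniformly random initial states on $\mathrm{RuggedLandscape}_{n,\delta_L,\delta_G}$. For all $\eta\in(0,1)$ and $t\ge0$,*

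$$\Pr(\tau\le t)\le\kappa(t+1)\,\varepsilon,\qquad\text{where}\quad\varepsilon=\max\big\{\eta^B,(2/3)^{\eta n/8}\big\}.$$

*Proof.* Follow one state through the exchanges. In each iteration it receives a Metropolis update at a temperature determined by the past. Suppose it has $n_s$ stable, $n_m$ metastable and $n_u$ unstable pairs, and put $\Phi=(1/3)^{n_m}(2/3)^{n_u}$. Then $0<\Phi\le1$, the optimum has $\Phi=1$, and initially $\mathrm E[\Phi]=(2/3)^{n/2}\le\varepsilon$.

A flip in an unstable pair multiplies $\Phi$ by $3/2$ or $1/2$ with equal probability. The expected change of $\Phi$ in one update is therefore

$$\frac\Phi n\Big(n_mp_L-\frac{n_sp_G}3\Big).$$

If $p_G<\eta p_L$, then $p_L<\eta^B$ by (7), and the expected change is at most $\eta^B$. Otherwise it can be positive only when $n_m>\eta n_s/3$. In that case $n_m+n_u>\eta n/8$, and the expected change is at most $\Phi\le(2/3)^{\eta n/8}$.

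Stop the process when this state reaches the optimum. After $t$ iterations, $\mathrm E[\Phi]\le(t+1)\varepsilon$. Markov's inequality and a union bound over the $\kappa$ states complete the proof. □

Paixão et al. obtain their separation for $\delta_L\ge1$ and $\delta_G=\delta_L+1/\ln n$. With $\eta=n^{-1/2}$, Theorem 7 shows that every exchange scheme needs $\kappa(t+1)=n^{\Omega(\log n)}$ for a constant success probability on that instance. Closer barriers give an exponential gap.

**Corollary 3.** *On $\mathrm{RuggedLandscape}_{n,n,n+1}$ with uniformly random initial states, every exchange scheme needs $\kappa(t+1)=2^{\Omega(n)}$ to succeed within $t$ iterations with constant probability. Two replicas at inverse temperatures $1/n$ and $n$, with migration probability $1/2$, succeed within $O(n^4)$ iterations with probability $1-e^{-\Omega(n)}$.*

*Proof.* The first claim is Theorem 7 with $B=n$ and $\eta=1/2$.

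For the second we follow the proof of Theorem 5 of Paixão et al. [2026]. We use a lower cold temperature because a migrant can be worse by as little as $\delta_G-\delta_L$. Energies are integers, so with probability $1-e^{-\Omega(n)}$ the cold replica accepts no worsening in $O(n^4)$ iterations.

Consider three consecutive iterations that begin with a non-optimal cold state. With constant probability, both updates in the first iteration are idle and a migration follows. Then either the cold replica improves or the hot replica receives a copy of it. In the latter case, with probability $\Omega(1/n^2)$, the next two hot updates make one more pair stable and change nothing else, and a migration occurs only after the second of them.

Each such block thus lowers the cold energy with probability $\Omega(1/n^2)$, regardless of the past. Only $O(n^2)$ improvements are possible, and a Chernoff bound gives the claim. □

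## 6 Conclusions

We characterized the worst-case runtime of classical parallel tempering on all integer-valued pseudo-Boolean functions, up to a factor $W\cdot\mathrm{poly}(n,\log W)$. For polynomial $W$, the algorithm is efficient from all initial states exactly when every trap has a temperature with an inverse polynomial escape rate. A runtime analysis can therefore work with a single state: one concave rescaling certifies an upper bound, and one trap certifies a lower bound for all ladders. We did not optimize the polynomial factors.

Two questions remain open. Random initial states may avoid the worst trap, so the expected runtime from such states needs a finer parameter than $\rho$. Corollary 3 also shows that migration lies outside the characterization, and it would be useful to identify the quantity that governs it.
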